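# How Much Can More Data Speed Up Convex Lipschitz Learning?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Inverse time dependency is the claim that a larger training set lets a learner reach a fixed accuracy sooner. For convex learning, the usual evidence is an upper bound for a particular solver. We study the optimal time over all learners, for convex losses that are Lipschitz in an arbitrary norm on a bounded convex domain. Time is counted in first-order oracle queries, and other computation is free. We prove that the dependency is real and can have essentially any shape. Up to logarithmic factors, every non-increasing curve that stays above the sample size on a finite range is the optimal time–data curve of some problem at one fixed accuracy. In particular, the speed-up is not bounded by any function of the sample sizes, even if the slow learner is allowed almost twice the error. We also prove a limit that holds in every norm. Suppose one learner reaches error ε from m examples, and another reaches it with T queries from unlimited data. Then a single learner matches the error, the first learner's sample size and the second learner's iteration count, each within a factor O(log(T/ε)). It makes O(m²T log(T/ε)) queries. Neither uniform convergence nor the existence of a strongly convex regularizer is assumed.**

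Keywords – inverse time dependency; stochastic convex optimization; oracle complexity; Fenchel conjugate; sample complexity

## I. INTRODUCTION

In convex learning, each example is a convex loss function $f$ drawn from an unknown distribution. The learner wants a predictor $w$ in a convex domain $S$ with small *generalization loss*, but its $m$ examples only determine the *empirical loss*:

$$l(w)=\mathbb E f(w),\qquad \hat l(w)=\frac1m\sum_{i=1}^m f_i(w). \tag{1}$$

Bottou and Bousquet [1] analyzed training by splitting the error into approximation, estimation and optimization parts. More data lowers the estimation part and leaves more room for the optimization part. Shalev-Shwartz and Srebro [2] applied this idea to the SVM. Zhu *et al.* [3] extended it to $\ell_p$ regularizers and Lipschitz losses with their Primal Gradient Solver. Apart from logarithms and problem constants, their bound on the number of steps needed for error $\epsilon$ is

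$$T\lesssim \frac{1}{\epsilon^2-c/m}. \tag{2}$$

The right side decreases with $m$. As those authors observe, a decreasing upper bound does not show that the required time decreases. Indeed, on the Euclidean ball, one pass of stochastic gradient descent is optimal up to constants in both examples and queries [4]. This leaves two questions.

**Question 1.** *Can more data reduce the time of the best learner, and by how much?* Superpolynomial speed-ups are known for non-convex problems, under cryptographic or average-case assumptions [5]–[8]. Chandrasekaran and Jordan [9] obtain tradeoffs within hierarchies of convex relaxations. We ask for unconditional bounds against all first-order learners.

**Question 2.** *Can the smallest sample size and the shortest time be attained together?* Under uniform convergence, one can run the fast learner on the empirical distribution. For general convex losses, however, empirical minimizers can overfit [10]. Even in the Euclidean case, full-batch methods on a single empirical loss can need $\Omega(\epsilon^{-4})$ iterations, although $O(\epsilon^{-2})$ suffice for optimization [11]. Mirror descent is nearly optimal for *online* learning in very general geometries [12]. Sridharan [13] transfers this optimality to statistical and oracle complexity under further assumptions on the space. We ask what holds without them.

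The contributions of this paper are the following.

- It gives a Dual Restart Solver that combines the two optima in every norm. Its sample size, iteration count and error are each within a logarithmic factor of those attainable separately. Its query count exceeds that of the fast learner by at most $O(m^2)$ times this factor (Theorem 1).
- It shows that some relaxation of the accuracy is necessary. At a fixed accuracy, the optimal time can follow essentially any decreasing curve. Arbitrarily large speed-ups survive any relaxation by a factor below two (Theorem 2 and its corollaries).

Section II fixes the model. Section III presents the solver and the two theorems, and Section IV derives consequences. Section V contains the proofs. Section VI discusses limitations, and Section VII concludes.

## II. MATH BACKGROUND AND TERMINOLOGY

A *problem* consists of a norm $\|\cdot\|$ on a finite-dimensional real space and a nonempty compact convex set $S$ in its unit ball. The dual norm is $\|\cdot\|_*$. Unless stated otherwise, hidden constants are absolute. All selections of minimizers and subgradients are taken to be measurable.

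TABLE I. SUMMARY OF TERMINOLOGY

| Symbol | Meaning |
|---|---|
| $m,\ T,\ I$ | numbers of examples, queries and iterations |
| $l,\ \hat l$ | generalization and empirical loss |
| $r,\ \sigma$ | regularizer and its weight |
| $h(\lambda)=\max_{w\in S}\langle\lambda,w\rangle$ | support function of $S$ |
| $\xi_1,\xi_2,\dots$ | independent uniform signs |

**Definition 1:** A *loss* is a convex 1-Lipschitz function on the whole space, together with a choice of subgradient at each point of $S$. An *instance* is a distribution over losses with integrable values. It is *noiseless* if it is concentrated on one loss.

**Definition 2:** A *learner* knows the problem, may be randomized, and has access to independent examples $f_1,f_2,\dots$ from the instance. A *query* $(i,w)$, with $w\in S$, returns the value and subgradient of $f_i$ at $w$. An *iteration* is a batch of queries chosen together. The learner outputs $\tilde w\in S$. Its *error* is the supremum over instances of $\mathbb E\,l(\tilde w)-\min_S l$. We write $T^*(m,\epsilon)$ for the least number of queries with which error at most $\epsilon$ is attainable from $m$ examples.

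**Definition 3:** The Rademacher complexity of the problem is

$$R_m=\max_{\|x_1\|_*,\dots,\|x_m\|_*\le1}\ \frac1m\,\mathbb E\,h\Big(\sum_{i=1}^m\xi_ix_i\Big).$$

**Definition 4** (sequential fat-shattering [14]): A sequence is *predictable* if its $s$-th term depends only on $\xi_1,\dots,\xi_{s-1}$. A set $U\subseteq S$ *$\alpha$-shatters* a predictable sequence $(x_s,c_s)_{s\le D}$, with $\|x_s\|_*\le 1$, if for every choice of signs some $w\in U$ satisfies

$$\xi_s(\langle x_s,w\rangle-c_s)\ge\alpha\qquad\text{for all }s\le D.$$

Let $\dim_\alpha U$ be the largest such $D$, with $\dim_\alpha\emptyset=-1$. Shattering forces $|c_s|\le1$.

The next proposition says that the *mean* of a training procedure generalizes, even when the procedure itself overfits. The proof linearizes the losses at a fixed point, as Carmon, Livni and Yehudayoff [15] do at the population optimum.

**Proposition 1:** Let $w\in S$ be any randomized function of $m$ examples. Then

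$$l(\mathbb Ew)\le\mathbb E\,\hat l(w)+2R_m. \tag{3}$$

Consequently, for every fixed bounded, lower semicontinuous convex function $\rho$ on $S$,

$$\mathbb E\min_S(\hat l+\rho)\ge\min_S(l+\rho)-2R_m. \tag{4}$$

*Proof:* Let $\bar w=\mathbb Ew$, and let $g_i$ be the subgradient of $f_i$ at $\bar w$. The $g_i$ are i.i.d. Denote their average by $\hat g$ and their expectation by $\bar g$. By convexity,

$$\hat l(w)\ge\hat l(\bar w)+\langle\bar g,w-\bar w\rangle+\langle\bar g-\hat g,\bar w\rangle-h(\bar g-\hat g).$$

Both inner products have expectation zero. Symmetrization gives $\mathbb Eh(\bar g-\hat g)\le2R_m$, which proves (3). For (4), apply (3) to a minimizer of $\hat l+\rho$ and use $\rho(\mathbb Ew)\le\mathbb E\rho(w)$. ■

## III. MAIN RESULT

We first describe the solver and its guarantee, which limits the inverse dependency. We then show how strong the dependency can be at a fixed accuracy.

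### A. Dual Restart Solver

Fix $0<\epsilon\le1/2$ and integers $m,T\ge1$. We make two assumptions.

- **Few examples suffice.** Some learner has error at most $\epsilon$ from $m$ examples. It may inspect these losses completely and take unlimited time.
- **Little time suffices.** Some learner $\mathcal A$ makes at most $T$ queries in at most $I$ iterations and has error at most $\epsilon$ on noiseless instances.

The second assumption holds whenever error $\epsilon$ is attainable in this time from unlimited data.

The solver builds its own regularizer. Put $\alpha=5\epsilon$ and define

$$G(\lambda)=\sup\ \mathbb E\Big[h\Big(\lambda+\sum_{s\le\nu}\xi_sx_s\Big)-4\alpha\nu\Big],\qquad r=G^*. \tag{5}$$

The supremum is over predictable sequences in the dual unit ball and bounded stopping times $\nu\ge0$. The star denotes the Fenchel conjugate. Section V shows that $r$ is bounded on $S$ and specifies the number $J$ of stages.

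> 1. INITIALIZE: $r_0\leftarrow r-\min_S r$
> 2. FOR $j=0,\dots,J-1$
> 3. &emsp; Set $\sigma_j\leftarrow2^{j-J}$, and let $\hat l_j$ be the average of $m$ new examples
> 4. &emsp; $a_j\leftarrow\text{CERTIFY}(\hat l_j,\ \sigma_jr_j)$
> 5. &emsp; $d_j\leftarrow\min_S(a_j+\sigma_jr_j)$
> 6. &emsp; $r_{j+1}\leftarrow r_j+(a_j-d_j)/\sigma_j$
> 7. RETURN a minimizer of $r_J$ on $S$

Figure 1: The Dual Restart Solver.

> 1. INPUT: an oracle for a loss $f$, and a known convex function $\rho$ on $S$
> 2. Set $\rho_1(w)\leftarrow\min_{u\in S}\{\rho(u)+\|w-u\|\}$ and $\phi\leftarrow(f+\rho_1)/2$
> 3. FOR $i=1,\dots,m$, independently and in parallel
> 4. &emsp; Run two independent copies of $\mathcal A$ on $\phi$ in parallel, and also query their outputs
> 5. &emsp; Let $\tilde f_i$ be the maximum of the tangents of $f$ obtained in Line 4
> 6. Set $\bar f\leftarrow\frac1m\sum_i\tilde f_i$
> 7. RETURN an affine $a\le\bar f$ with $\min_S(a+\rho)=\min_S(\bar f+\rho)$

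Figure 2: The procedure CERTIFY.

The solver never returns a predictor found by $\mathcal A$, since such a predictor may overfit. From each stage it keeps only an affine lower bound, which it uses to tilt the regularizer. Doubling the regularization weight is familiar from recursive regularization and localization [16], [17]. Affine lower bounds of this kind are known as accuracy certificates [18].

**Theorem 1** (to be proved in Section V.A): For every problem satisfying the two assumptions, there is $J=O(\log(T/\epsilon))$ such that the Dual Restart Solver has error at most $100J\epsilon$ and uses at most

$$Jm\ \text{ examples},\qquad J(I+1)\ \text{ iterations},\qquad 2Jm^2(T+1)\ \text{ queries}. \tag{6}$$

Suppose $\mathcal A$ has error at most $\epsilon$ on all instances. It touches at most $T$ examples, so the smallest admissible $m$ is at most $T$. For this $m$ the solver makes $O(JT^3)$ queries. Thus no superpolynomial speed-up survives a logarithmic relaxation of the error and the sample size.

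### B. Inverse Dependency on Training Data Size

At a fixed accuracy there is no such limit.

**Theorem 2** (to be proved in Section V.B): Let $k\ge2$ and $0<\delta\le1/4$. Take any integers

$$1=m_0\le m_1\le\dots\le m_{k-1},\qquad T_1\ge\dots\ge T_k\ge1,$$

and put $m_k=\infty$. There is a single problem such that, for every $j=1,\dots,k$:

(a) Every learner with at most $m_j$ examples and at most $T_j$ queries has error at least $\frac{k}{2k-1}-\delta$.

(b) Some learner has error at most $\frac{k-1}{2k-1}+\delta$ using at most

$$A_jm_{j-1}\ \text{ examples}\qquad\text{and}\qquad A_j\big(m_{j-1}+T_j\ln(2T_j)\big)\ \text{ queries},$$

where $A_j=O(\delta^{-5}\log(m_{j-1}/\delta))$.

Part (b) covers all instances of the problem, not only those used for part (a). Its sample size does not depend on any of the $T_i$.

## IV. APPLICATIONS

Our first consequence is that no particular formula, such as (2), describes the time–data curve in general.

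**Corollary 1 (every curve occurs):** Let $M=2^k\ge4$, and let $\tau:[1,M]\to\mathbb N$ be non-increasing with $\tau(M)\ge M$. There are a problem and a number $A=O(\log^6M)$ such that, for all integers $m$ with $A\le m\le M$,

$$\tau(m)<T^*(m,\tfrac12)\le A\,\tau(m/A)\ln\big(2\tau(m/A)\big). \tag{7}$$

*Proof:* Apply Theorem 2 with $\delta=1/(8k)$, with $m_j=2^j$ for $j<k$, and with $T_j=\tau(2^{j-1})$. The two error levels then lie strictly on opposite sides of $1/2$. Let $A=2\max\{1,A_1,\dots,A_k\}$.

For the lower bound, choose $j$ with $2^{j-1}\le m\le2^j$. Part (a) gives $T^*(m,\frac12)>T_j\ge\tau(m)$.

For the upper bound, choose the least $j\ge1$ with $2^{j-1}\ge m/A$. Then $A_jm_{j-1}\le m$ and $m_{j-1}\le T_j\le\tau(m/A)$, so part (b) applies. ■

**Corollary 2 (unbounded speed-up):** For every $0<\delta\le1/4$ there is a constant $C_\delta$ such that, for all integers $M,T\ge2$, some problem has the following properties.

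- Error $1/3+\delta$ is attainable from $C_\delta$ examples.
- With at most $M$ examples, error below $2/3-\delta$ requires more than $T$ queries.
- With $C_\delta M\ln M$ examples, error $1/3+\delta$ is attainable with $C_\delta M\ln M$ queries.

*Proof:* Take $k=2$, $m_1=M$, $T_1=T$ and $T_2=1$. ■

Here $T$ may be any function of $M$. So the error factor $100J$ in Theorem 1 cannot be replaced by a constant below two, even if arbitrary polynomial overheads in examples and queries are allowed.

When the resources obey power laws, the relaxation of the error can be moved into the other bounds.

**Corollary 3 (simultaneous exponents):** Consider a family of problems, of any dimensions. Suppose that for all $0<\epsilon\le1/2$, uniformly over the family, error $\epsilon$ is attainable from $O(\epsilon^{-a})$ examples. Suppose it is also attainable in $O(\epsilon^{-b})$ iterations with $O(\epsilon^{-c})$ queries. Then one learner attains error $\epsilon$ with

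$$\tilde O(\epsilon^{-a})\ \text{ examples},\qquad\tilde O(\epsilon^{-b})\ \text{ iterations},\qquad\tilde O(\epsilon^{-2a-c})\ \text{ queries}.$$

Here $\tilde O$ hides powers of $\log(1/\epsilon)$ and constants depending on the family.

*Proof:* Apply Theorem 1 at accuracy $\epsilon/(C\log(1/\epsilon))$, with $C$ large enough. ■

## V. PROOF OF THE MAIN THEOREMS

### A. Proof of Theorem 1

The first assumption bounds $R_m$ (Lemma 1). The second yields a regularizer (Lemmas 2 and 3) and accurate certificates (Lemma 4). We then follow the regularized population optimum through the stages.

**Lemma 1:** Under the first assumption, $R_m\le6\epsilon$.

*Proof:* Let $x_1,\dots,x_m$ attain $R_m$. Draw $3m$ independent signs $\xi_{i,t}$, with $i\le m$ and $t\le3$. Let the instance be uniform on the $3m$ linear losses $-\xi_{i,t}\langle x_i,\cdot\rangle$.

A sum of three signs has mean absolute value $3/2$, and its sign is independent of its absolute value. Conditioning on the signs of these sums and using Jensen's inequality gives

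$$\mathbb E\min_Sl=-\frac1{3m}\mathbb E\,h\Big(\sum_{i,t}\xi_{i,t}x_i\Big)\le-\frac{R_m}2.$$

Give the learner the indices and signs of its examples. It sees at most $m$ distinct indices, and these are chosen independently of the signs. The unseen signs are independent of its output and contribute zero in expectation. Hence $\mathbb E\,l(\tilde w)\ge-mR_m/(3m)=-R_m/3$. Its error is therefore at least $R_m/6$. ■

The next proof uses a maximum of shifted affine functions, in the manner of Nemirovski and Yudin [4]. Martingale averages take the place of orthogonal directions. Bullins *et al.* [19] also connect first-order optimization with sequential fat-shattering.

**Lemma 2:** Under the second assumption, $\dim_\alpha S<D$ for some $D=O(T^3\epsilon^{-2}\log(2T))$, where $\alpha=5\epsilon$.

*Proof:* Put

$$\eta=\frac{\alpha}{4(T+1)},\qquad b=\big\lceil8\eta^{-2}\ln\big(4(T+1)^2\big)\big\rceil,\qquad D=(T+1)b.$$

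Suppose $S$ shatters a sequence of length $D$. Draw the signs at random, and split the indices into consecutive blocks $B_1,\dots,B_{T+1}$ of length $b$. Define

$$p_t(w)=-\frac1b\sum_{s\in B_t}\xi_s(\langle x_s,w\rangle-c_s),\qquad f(w)=\max_{t\le T+1}\{p_t(w)-2\eta(t-1)\}.$$

The oracle returns the gradient of the first maximizing piece. Then $f$ is a loss, and shattering gives $\min_Sf\le-\alpha$.

We may assume that $\mathcal A$ makes exactly $T$ queries $w_1,\dots,w_T$. Call its output $w_{T+1}$. Consider the *truncated run*, in which query $i$ is answered using only the first $i$ pieces. In this run, $w_i$ depends only on the learner's coins and on the signs in blocks before $B_i$.

For $t\ge i$, the quantity $p_t(w_i)$ is thus an average of $b$ martingale differences bounded by 2. By Azuma's inequality,

$$\Pr\big[|p_t(w_i)|\ge\eta\big]\le2e^{-b\eta^2/8}.$$

So with probability at least $1/2$, we have $|p_t(w_i)|<\eta$ for all $i\le t\le T+1$.

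On this event, piece $i$ strictly exceeds every later piece at $w_i$. By induction on $i$, the truncated run coincides with the true run. Moreover, $f(w_{T+1})\ge-\eta-2\eta T\ge-\alpha/2$. The expected excess loss is therefore at least $\alpha/4>\epsilon$, a contradiction. ■

From now on, let $N$ be the least positive integer with

$$2D+\sqrt{2ND\ln(2N+1)}\le\alpha N, \tag{8}$$

and set $J=\lceil\log_2(20N)\rceil$. Since $N$ is polynomial in $T/\epsilon$, we have $J=O(\log(T/\epsilon))$.

Lemma 5 in the Appendix shows that every predictable sequence in the dual unit ball satisfies

$$\mathbb E\,h\Big(\sum_{s\le N}\xi_sx_s\Big)\le4\alpha N. \tag{9}$$

Turning a martingale inequality into a regularizer is an idea of Pisier [20], used for learning in [12]. We need it at only one scale.

**Lemma 3:** The function $r$ in (5) is convex and lower semicontinuous, and it takes values in $[-4\alpha N,0]$ on $S$. Let $a$ be affine with $\min_S(r+a)=0$, and let $v$ attain this minimum. Then

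$$\|u-v\|\le8\alpha+(r+a)(u)\qquad\text{for all }u\in S. \tag{10}$$

*Proof:* Split the sum in (5) into blocks of length $N$. The sequence $x_s\mathbf 1[s\le\nu]$ is predictable, and $h$ is subadditive. Applying (9) conditionally to each block gives

$$\mathbb E\,h\Big(\sum_{s\le\nu}\xi_sx_s\Big)\le4\alpha N\sum_{i\ge0}\Pr[\nu>iN]\le4\alpha(\mathbb E\nu+N).$$

Together with the choice $\nu=0$, this shows $h\le G\le h+4\alpha N$. Taking conjugates shows that $r$ has domain $S$ and the stated range. As a conjugate, $r$ is convex and lower semicontinuous. Since $G$ is finite and convex, $G=r^*$.

Now fix $x$ with $\|x\|_*\le1$. In (5) we may take $x$ as the first step and continue nearly optimally from each of $\lambda+x$ and $\lambda-x$. Therefore

$$G(\lambda+x)+G(\lambda-x)\le2G(\lambda)+8\alpha. \tag{11}$$

Write $a(w)=c-\langle\lambda,w\rangle$. The condition $\min_S(r+a)=0$ means that $c=G(\lambda)$. The Fenchel inequality at $u$ and at $v$ gives

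$$G(\lambda+x)\ge G(\lambda)+\langle x,u\rangle-(r+a)(u),\qquad G(\lambda-x)\ge G(\lambda)-\langle x,v\rangle.$$

Add these two inequalities, apply (11), and maximize over $x$. ■

A randomized optimizer need not certify its answer. The next lemma shows that its queries still rule out any *fixed* better point with good probability. Proposition 1 then handles all points at once.

**Lemma 4:** Let $f$ be a loss, and let $\rho$ be bounded, lower semicontinuous and convex on $S$. CERTIFY makes at most $2m(T+1)$ queries to $f$ in at most $I+1$ iterations. It returns an affine $a\le f$ with

$$\mathbb E\min_S(a+\rho)\ge\min_S(f+\rho)-4\epsilon-2R_m. \tag{12}$$

*Proof:* The counts follow from Figure 2. The function $\rho_1$ is convex and 1-Lipschitz, so $\phi$ is a loss once we fix subgradients of $\rho_1$.

On $S$ we have $\rho_1\le\rho$. Also $f(w)+\rho(u)+\|w-u\|\ge f(u)+\rho(u)$. So $\mu=\min_S\phi$ satisfies $2\mu=\min_S(f+\rho)$.

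Let $t_w$ be the tangent of $\phi$ that the oracle returns at $w$. Fix $u\in S$ and $z>0$, and set

$$P=\{w\in S:\ t_w(u)\le\mu-z\}.$$

We claim that a run of $\mathcal A$ on $\phi$ keeps all its queries and its output in $P$ with probability at most $\epsilon/z$.

This is trivial if $P$ is empty. Otherwise let $\phi'=\sup_{w\in P}t_w$. This function is convex and 1-Lipschitz, with $\phi'\le\phi$ and $\phi'(u)\le\mu-z$. At each $w\in P$ we have $\phi'(w)=\phi(w)$, and $t_w$ is a tangent of $\phi'$. We can therefore make $\phi'$ a loss whose oracle agrees with that of $\phi$ on $P$.

The event in the claim then has the same probability under $\phi$ and $\phi'$. On this event, the output has $\phi'$-value at least $\mu$, so its excess loss is at least $z$. The guarantee of $\mathcal A$ on $\phi'$ proves the claim.

The value $\frac12(\tilde f_1+\rho_1)(u)$ is at least $t_w(u)$ for every point $w$ visited by either of two independent runs. So it is at most $\mu-z$ with probability at most $\min\{1,\epsilon^2/z^2\}$. The integral of this bound over $z>0$ is $2\epsilon$. Hence

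$$\mathbb E\tilde f_1(u)+\rho(u)\ge2\mu-4\epsilon\qquad\text{for every }u\in S.$$

The functions $\tilde f_1,\dots,\tilde f_m$ are i.i.d. losses. Applying (4) to them gives

$$\mathbb E\min_S(\bar f+\rho)\ge2\mu-4\epsilon-2R_m.$$

Finally, extend $\rho$ by $+\infty$ outside $S$. Since $\bar f$ is finite everywhere, the subdifferential sum rule applies at a minimizer of $\bar f+\rho$. It gives a subgradient of $\bar f$ whose negative is a subgradient of $\rho$. The corresponding tangent $a\le\bar f\le f$ has the property required in Line 7. ■

*Proof of Theorem 1:* One query to $\hat l_j$ costs $m$ queries to examples, so Lemma 4 gives (6).

By construction, each $r_j$ equals $r$ plus an affine function and has minimum zero on $S$. Put $\sigma_J=1$ and define

$$\Phi_j=\min_S(l+\sigma_jr_j),\qquad j=0,\dots,J.$$

Let $u_j$ attain this minimum. We have $r_0\le4\alpha N=20\epsilon N$ and $\sigma_0\le1/(20N)$, so

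$$\Phi_0\le\min_Sl+\epsilon. \tag{13}$$

Let $\mathbb E_j$ denote expectation given everything before stage $j$. This conditioning fixes $r_j$ and $u_j$. By (12), (4) and Lemma 1,

$$\mathbb E_jd_j\ge\Phi_j-4\epsilon-4R_m\ge\Phi_j-28\epsilon.$$

The examples of stage $j$ are new and $a_j\le\hat l_j$, so $\mathbb E_ja_j(u_j)\le l(u_j)$. The update in Line 6 of Figure 1 now gives

$$\sigma_j\,\mathbb E_jr_{j+1}(u_j)\le\sigma_jr_j(u_j)+l(u_j)-\mathbb E_jd_j\le28\epsilon.$$

Since $\sigma_{j+1}=2\sigma_j$ and $l(u_j)\le\Phi_j$,

$$\mathbb E_j\Phi_{j+1}\le l(u_j)+2\sigma_j\,\mathbb E_jr_{j+1}(u_j)\le\Phi_j+56\epsilon. \tag{14}$$

The output $\tilde w$ minimizes $r_J$. By the Lipschitz property and (10),

$$l(\tilde w)\le l(u_J)+8\alpha+r_J(u_J)=\Phi_J+40\epsilon.$$

Combining this with (13) and (14), the error is at most $(56J+41)\epsilon\le100J\epsilon$. ■

### B. Proof of Theorem 2

The problem is a product of two kinds of blocks. Cubes need many examples. Trees need many queries but few examples. The lower error level can be reached by solving any $k$ of the $2k-1$ blocks, so each additional cube that the data can solve lets the learner skip one more tree.

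**Construction.** For $i=1,\dots,k-1$, cube $i$ is $[-1,1]^{n_i}$, where $n_i=\lceil m_i/\delta\rceil$.

For $i=1,\dots,k$, take a complete tree of depth $T_i+1$ and arity $q_i=\lceil4(T_i+1)^2/\delta^2\rceil$. A point of tree block $i$ is a probability distribution on the leaves. It has one coordinate $w(v)$ for each node $v$, equal to the mass below $v$.

Let $S$ be the product of all these blocks, with the norm

$$\|w\|=\frac1{2k-1}\sum_{\text{blocks }\beta}\|w^\beta\|_\infty. \tag{15}$$

Then $S$ lies in the unit ball. A vector is in the dual unit ball exactly when each of its blocks, multiplied by $2k-1$, has $\ell_1$ norm at most one.

*Proof of part (a):* We choose a random instance for each block, independently. An example for the whole problem is the average of one example from each block. The excess loss is then the average of the blocks' excess losses, all of which are non-negative.

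*Cubes.* For cube $i$, draw a hidden sign vector $\xi\in\{\pm1\}^{n_i}$. An example is the loss $-\xi_zw_z$, with $z$ a uniform coordinate. The optimal loss is $-1$. At most $m_i$ examples reveal at most $m_i$ signs, and the unseen signs contribute zero in expectation. So the expected excess is at least $1-m_i/n_i\ge1-\delta$.

*Trees.* For tree $i$, draw a uniform path $v_1,\dots,v_{T_i+1}$ descending from the root. Put $\eta=\delta/(2(T_i+1))$. Every example is the loss

$$f(w)=\max_{t\le T_i+1}\{-w(v_t)-\eta t\},$$

and the oracle uses the first maximizing piece. The point mass at the end of the path has loss $-1-\eta$.

Condition on the randomness of all other blocks, and consider a learner with $T_i$ queries. As in Lemma 2, call its output $w_{T_i+1}$, and consider the truncated run that answers query $s$ with the first $s$ pieces.

In this run, $w_s$ depends on the path only through $v_1,\dots,v_{s-1}$, so $\mathbb Ew_s(v_s)\le1/q_i$. By Markov's inequality, $w_s(v_s)<\eta$ holds for all $s\le T_i+1$ except with probability at most $(T_i+1)/(q_i\eta)\le\delta/2$.

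On this event, piece $s$ strictly exceeds every later piece at $w_s$, because masses are non-negative. The truncated run is then the true run, and the output has excess at least $1-\eta(T_i+1)=1-\delta/2$. So the expected excess is at least $1-\delta$.

*Counting.* For a learner with at most $m_j$ examples and $T_j$ queries, these bounds apply to cubes $j,\dots,k-1$ and trees $1,\dots,j$. These are $k$ blocks, so the error is at least $k(1-\delta)/(2k-1)$. ■

*Proof of part (b):* The losses are now arbitrary and may couple the blocks. Freeze cubes $j,\dots,k-1$ at zero, and freeze trees $1,\dots,j-1$ at arbitrary points. Call the resulting domain $S'$. Each of the $k-1$ frozen points is within distance one of its whole block, so

$$\min_{S'}l\le\min_Sl+\frac{k-1}{2k-1}. \tag{16}$$

Each active cube has dimension at most $n=\lceil m_{j-1}/\delta\rceil$. Each active tree has at most $e^H$ leaves, where $H=(T_j+1)\ln q_j$.

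The learner takes $K$ independent batches of $b$ examples. It approximately minimizes each batch's empirical loss over $S'$ with $Q$ queries, and returns the average of the $K$ results. This is a form of bagging [21]. We choose $b$, $Q$ and $K$ in turn.

*Batch size.* The Rademacher complexity of $S'$ is the average of those of its blocks, and frozen blocks contribute zero. For a cube, the Cauchy–Schwarz inequality gives the bound $\sqrt{n/b}$.

For a tree, convexity lets us take each of the $b$ vectors to be a signed coordinate vector, and the point of the block to be a single path. The set of chosen nodes that lie on a path is determined by the deepest such node. There are thus at most $b+1$ patterns, and the sub-Gaussian maximal inequality gives the bound $\sqrt{2\ln(b+1)/b}$. This does not depend on the depth.

Since $n\ge1/\delta$, some $b=O(n/\delta^2)$ makes $R_b\le\delta/8$ on $S'$.

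*Queries per batch.* At each step, query a uniformly chosen example of the batch. Update each active cube by online gradient descent [22], and each active tree by exponential weights on its leaves [23].

For linear losses of $\ell_1$ norm at most one, the regrets after $Q$ steps are at most $\sqrt{nQ}$ and $\sqrt{2HQ}$, respectively. The regret on the product is the average of the block regrets. By online-to-batch conversion, some $Q=O((n+H)/\delta^2)$ makes the average iterate $w$ satisfy

$$\mathbb E\,\hat l(w)\le\min_{S'}l+\delta/4.$$

By (3), applied on $S'$, its mean $\bar w=\mathbb Ew$ satisfies

$$l(\bar w)\le\min_{S'}l+\delta/2. \tag{17}$$

*Number of batches.* The output $\tilde w$ is the average of $K$ independent copies of $w$. On a cube, Hoeffding's lemma and the maximal inequality bound its expected sup-norm distance from $\bar w$ by $\sqrt{2\ln(2n)/K}$.

On a tree, draw one leaf from each of the $K$ distributions. These leaves are i.i.d. according to the corresponding block of $\bar w$. Their empirical distribution has the block of $\tilde w$ as its conditional mean.

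Order the leaves so that every subtree is an interval. The Dvoretzky–Kiefer–Wolfowitz inequality [24] says that the empirical distribution function deviates from the true one by more than $t$ with probability at most $2e^{-2Kt^2}$. The mass of an interval is a difference of two values of this function. Integrating and using Jensen's inequality bounds the expected sup-norm distance by $\sqrt{2\pi/K}$, again independently of the depth.

Thus some $K=O(\delta^{-2}\log n)$ gives $\mathbb E\|\tilde w-\bar w\|\le\delta/2$. With (16) and (17), the error is at most $\frac{k-1}{2k-1}+\delta$.

The learner uses $Kb$ examples and $KQ$ queries. Since $n=O(m_{j-1}/\delta)$ and $H=O(\delta^{-1}T_j\ln(2T_j))$, both are within the stated bounds. ■

## VI. FURTHER DISCUSSION

**What is counted as time.** Both theorems concern queries at points of $S$. The lower bounds apply to the running time of any method that accesses the losses in this way. The upper bounds do not control arithmetic. The regularizer (5) may be hard to compute, and the dimension in Theorem 2 is at least exponential in $T_1$.

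**Linear prediction.** Theorem 2 uses a constructed domain and general convex losses. It makes no claim about the $\ell_p$-regularized linear predictors of [3]. It shows that the mechanism proposed in [1]–[3], trading estimation error for optimization error, can govern the best possible learner.

**Between two and a logarithm.** Superpolynomial speed-ups can survive any relaxation of the error by a factor below two. They disappear after a logarithmic relaxation of the error and the sample size. We have not determined whether a constant relaxation of the error suffices.

**The factor $m^2$.** Theorem 1 matches the iteration count up to a logarithm, but it leaves room for polynomial savings in the total number of queries. One factor $m$ comes from evaluating a full batch, and the other from repeating a randomized optimizer. If $\mathcal A$ is deterministic, the event in the proof of Lemma 4 is impossible for $z>\epsilon$. One run then suffices, and the solver needs only $Jm(T+1)$ queries. We do not know whether both factors can be removed in every norm.

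## VII. SUMMARY

We studied inverse time dependency as a property of a convex Lipschitz learning problem, in the first-order oracle model. At a fixed accuracy the dependency exists unconditionally, and the optimal time can follow essentially any decreasing curve.

Once logarithmic factors in the error and the sample size are allowed, the dependency is limited in every norm. The Dual Restart Solver turns any fast optimizer into a learner with nearly the smallest sample size and nearly the same number of iterations. Beyond that sample size $m$, more data can save at most a factor of order $m^2$, times a logarithm, in the number of queries.

## REFERENCE

[1] L. Bottou and O. Bousquet, "The tradeoffs of large scale learning," in *NIPS*, 2007.

[2] S. Shalev-Shwartz and N. Srebro, "SVM optimization: Inverse dependence on training set size," in *ICML*, 2008.

[3] Z. A. Zhu, W. Chen, C. Zhu, G. Wang, H. Wang, and Z. Chen, "Inverse time dependency in convex regularized learning," in *ICDM*, 2009.

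[4] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[5] S. Decatur, O. Goldreich, and D. Ron, "Computational sample complexity," in *COLT*, 1997.

[6] S. Shalev-Shwartz, O. Shamir, and E. Tromer, "Using more data to speed-up training time," in *AISTATS*, 2012.

[7] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," in *NIPS*, 2013.

[8] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *COLT*, 2013.

[9] V. Chandrasekaran and M. I. Jordan, "Computational and statistical tradeoffs via convex relaxation," *PNAS*, vol. 110, 2013.

[10] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," in *COLT*, 2009.

[11] I. Amir, Y. Carmon, T. Koren, and R. Livni, "Never go full batch (in stochastic convex optimization)," in *NeurIPS*, 2021.

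[12] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," in *NIPS*, 2011.

[13] K. Sridharan, "Learning from an optimization viewpoint," PhD thesis, arXiv:1204.4145, 2012.

[14] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probability Theory and Related Fields*, vol. 161, 2015.

[15] D. Carmon, R. Livni, and A. Yehudayoff, "The sample complexity of ERMs in stochastic convex optimization," arXiv:2311.05398, 2023.

[16] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *NeurIPS*, 2018.

[17] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," in *STOC*, 2020.

[18] A. Nemirovski, S. Onn, and U. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research*, vol. 35, 2010.

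[19] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687, 2026.

[20] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 20, 1975.

[21] L. Breiman, "Bagging predictors," *Machine Learning*, vol. 24, 1996.

[22] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[23] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[24] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.

[25] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *COLT*, 2009.

## APPENDIX

The following covering argument is standard [14], [25]. We include it in the form used above.

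**Lemma 5:** If $\dim_\alpha S\le D$, then every predictable sequence in the dual unit ball satisfies

$$\mathbb E\,h\Big(\sum_{s\le N}\xi_sx_s\Big)\le3\alpha N+2D+\sqrt{2ND\ln(2N+1)}.$$

In particular, (8) implies (9).

*Proof:* For a nonempty $U\subseteq S$ and $\|x\|_*\le1$, define

$$c(U,x)=\sup\big\{c:\ \dim_\alpha\{w\in U:\langle x,w\rangle\ge c\}=\dim_\alpha U\big\}\in[-1,1].$$

Write $c=c(U,x)$. Let $U^+$ be the part of $U$ where $\langle x,w\rangle>c+3\alpha$, and let $U^-$ be the part where $\langle x,w\rangle<c-3\alpha$.

Both parts have smaller dimension than $U$. For $U^+$, this follows from the definition of $c$. For $U^-$, note that the part where $\langle x,w\rangle\ge c-\alpha$ has full dimension. If $U^-$ also had full dimension, then starting with $(x,c-2\alpha)$ would give a longer sequence shattered by $U$.

An *expert* is a list of at most $D$ rounds, each marked $+$ or $-$. There are at most $(2N+1)^D$ experts. An expert starts with $U=S$. In round $s$ it predicts $c_s=c(U,x_s)$, or zero if $U$ is empty. In a listed round, it then replaces $U$ by $U^+$ or $U^-$ according to the mark.

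Fix the signs and a point $w\in S$. Consider the expert that passes to $U^\pm$ exactly when $w\in U^\pm$. Its set always contains $w$, so it shrinks at most $D$ times. In every other round, $|\langle x_s,w\rangle-c_s|\le3\alpha$. Therefore

$$h\Big(\sum_{s\le N}\xi_sx_s\Big)\le3\alpha N+2D+\max_{\text{experts}}\sum_{s\le N}\xi_sc_s.$$

For each fixed expert, the sequence $c_s$ is predictable and bounded by one. Its sum is thus sub-Gaussian with variance proxy $N$, and the expected maximum is at most $\sqrt{2ND\ln(2N+1)}$. ■
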